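# A Strong Szegő Theorem for Multicomponent Log-Gases on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a log-gas on the circle consisting of finitely many species, whose charges are positive integers with greatest common divisor 1. The total charge is $N$, and the fugacities are held fixed in units in which the charge density is one. For every $\beta>0$ we show that the grand canonical partition function is asymptotic to $\sqrt{\beta/2}\,e^{Np}$, with a prefactor independent of the charges and the fugacities. A fixed smooth external field contributes the same factor as in the strong Szegő theorem. The pressure $p$ is twice continuously differentiable in the fugacities, and the populations of the species obey a local central limit theorem. This gives the asymptotics of the canonical partition function when every species has positive density.

## 1. Introduction

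Place finitely many positively charged particles on a circular wire and let them repel logarithmically at inverse temperature $\beta$. The charges are integers taken from a fixed finite list, and the particles of a given charge form a *species*. Two ensembles are attached to this picture.

1. In the *canonical ensemble*, the population of every species is prescribed.
2. In the *(isocharge) grand canonical ensemble*, only the total charge $N$ is prescribed, and the populations are weighted by fugacities.

For square $\beta$, Sinclair [15] expressed the grand canonical partition function as a Berezin integral, under a parity condition later removed by Wolff and Wells [16]. Jokela, Järvinen and Keski-Vakkuri [9] had found exact formulas on the circle at $\beta=2$. They noted that their formulas are practical only when there are few multiply charged particles, and pointed to asymptotics at arbitrary temperature as a way to understand the thermodynamic limit and possible phase transitions.

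Our aim is to find these asymptotics on the circle, for both ensembles and every $\beta>0$, with a relative error that tends to zero.

### 1.1 The Setup

Fix $\beta>0$ and a vector $\mathbf q=(q_1,\dots,q_J)$ of distinct positive integers with greatest common divisor 1. Let $U$ be a smooth real function on $\mathbb R/2\pi\mathbb Z$, independent of $N$, and write $U(\theta)=\sum_k\hat U_ke^{ik\theta}$.

Given a population vector $\mathbf M=(M_1,\dots,M_J)$, list the charges of the particles as $c_1,\dots,c_n$, where $q_j$ occurs $M_j$ times. The canonical partition function is
$$
Z_{\mathbf M}=\frac1{M_1!\cdots M_J!}\int_{[0,2\pi]^n}\prod_{i<k}|e^{i\theta_i}-e^{i\theta_k}|^{\beta c_ic_k}\prod_ie^{-\beta c_iU(\theta_i)}\,d\theta_i .
$$
Put $e_j=1-\beta q_j^2/2$ and $\mathbf e=(e_1,\dots,e_J)$. For fugacities $z_j=e^{t_j}$, the grand canonical partition function is
$$
Z_N(\mathbf t)=\sum_{\mathbf M\cdot\mathbf q=N}e^{\mathbf t\cdot\mathbf M}\Big(\frac N{2\pi}\Big)^{\mathbf e\cdot\mathbf M}Z_{\mathbf M}. \tag{1.1}
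$$
The power of $N/2\pi$ amounts to measuring length so that the charge density is one. We write $P_N(\mathbf M)$ for the summand in (1.1) divided by $Z_N(\mathbf t)$.

Throughout, $N$ is large, $\Lambda=\log N$, and $\mathbf t$ ranges over a compact set. Constants $C,c>0$ may depend on this set, on $\beta,\mathbf q,U$, and on exponents that have been fixed. They never depend on $N$ or on the arrangement of the species.

## 2. Tilings, Heights and Dirichlet Forms

We take $U=0$ in this section and in Sections 4.1–4.8.

### 2.1 Tilings

Substitute $x=N\theta/2\pi$, so that the particles lie on $\mathbb R/N\mathbb Z$. Apart from the fugacities, their weight with respect to $\prod dx_i$ is
$$
\Omega=\prod_{i<k}\Big|2\sin\frac{\pi(x_i-x_k)}N\Big|^{\beta c_ic_k}\prod_i\Big(\frac{2\pi}N\Big)^{\beta c_i^2/2}.
$$

A *tiling* $w$ is a subdivision of $\mathbb R/N\mathbb Z$ into intervals $[s_i,s_{i+1})$ with integer endpoints and lengths $c_i\in\{q_1,\dots,q_J\}$. A *placement* of $w$ is a configuration of particles $x_i$ of charges $c_i$ in the same cyclic order, taken modulo rotation. Equivalently, it is a list of positive gaps with sum $N$. Let $W(w)$ be the integral of $\Omega$ over the placements of $w$. Marking one of the $N$ units of charge compensates for dividing out the rotations, so
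$$
Z_N(\mathbf t)=\sum_we^{\mathbf t\cdot\mathbf M(w)}W(w).
$$
This defines a random tiling, whose law is invariant under integer rotations. We let $\mu$ be the step function equal to $e_j/q_j$ on the tiles of length $q_j$. Thus $\int\mu=\mathbf e\cdot\mathbf M$.

The *reference gas* consists of unit charges with fugacity 1. It has a single tiling. By Dyson's integral (see [6]) and Stirling's formula, its partition function is
$$
Y_N=\Big(\frac N{2\pi}\Big)^{N(1-\beta/2)}\frac{(2\pi)^N\,\Gamma(1+\beta N/2)}{N!\,\Gamma(1+\beta/2)^N}=\sqrt{\beta/2}\;e^{Np_0}\big(1+O(1/N)\big) \tag{2.1}
$$
for a constant $p_0$.

### 2.2 Heights

The *height* of a placement is the periodic function $h(x)=s_{i+1}-x$ for $x_i\le x<x_{i+1}$. Thus $dh=\sum c_i\delta_{x_i}-dx$ and $h(x_i-)=s_i-x_i$. We fix the rotation by *pinning* one particle at the left end of its tile.

For $n$-periodic functions define
$$
Q(f,g)=\frac14\int_0^n\!\!\int_{\mathbb R}\frac{(f(x)-f(y))(g(x)-g(y))}{(x-y)^2}\,dy\,dx=-\frac12\iint\log\Big|2\sin\frac{\pi(x-y)}n\Big|\,df(x)\,dg(y),
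$$
and $Q(f)=Q(f,f)$. We also have $Q(f,g)=\int_0^nf\,Lg$, where
$$
Lg(x)=\frac12\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{g(x)-g(y)}{(x-y)^2}\,dy
$$
is the Fourier multiplier $\pi|\xi|/2$. This defines $Q(f,g)$ for bounded $f$ and smooth $g$.

Spread each charge uniformly over $[x_i,x_i+\eta]$, and call the resulting height $h_\eta$. The second formula for $Q$ gives
$$
\log\Omega=-\beta\lim_{\eta\to0}\Big[Q(h_\eta)+\tfrac12\big(\log\eta-\tfrac32\big)\sum c_i^2\Big]. \tag{2.2}
$$
The counterterm does not involve the length of the circle.

### 2.3 One Circle or Two

Let $N=N_1+N_2$ with $N_1,N_2\ge N/5$, and let $\Gamma$ be the disjoint union of the arcs $I_1=[0,N_1)$ and $I_2=[N_1,N)$. The arcs can be *joined* into one circle or *split* into two. We use the subscripts 1 and 2 for these two geometries. Thus a function on $\Gamma$ has forms $Q_1$ and $Q_2$, the latter summed over both circles. The endpoints of the arcs are called *cuts*.

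An *arc placement* is a placement of a tiling of each arc, with the first particle pinned at the left end of that arc. It has two weights, $\Omega_1$ and $\Omega_2$. Near the right end of an arc, its height equals the distance to that end.

Let $f^1_I$ and $f^2_I$ be the periodic extensions of $f|_I$ in the two geometries. In $Q_2(f)-Q_1(f)$ the squared terms cancel, leaving
$$
\Delta(f)=\frac12\sum_{I=I_1,I_2}\int_I\int_{\mathbb R\setminus I}\frac{f(x)\big(f_I^1(y)-f_I^2(y)\big)}{(x-y)^2}\,dy\,dx. \tag{2.3}
$$
This converges absolutely if $f$ is bounded and vanishes linearly at the right ends of the arcs. By (2.2) and dominated convergence,
$$
\log\Omega_2-\log\Omega_1=-\beta\Delta(h). \tag{2.4}
$$

## 3. Statement of Results

Set
$$
S_N(U)=-\beta N\hat U_0+2\beta\sum_{k\ge1}k|\hat U_k|^2 .
$$

**Theorem 3.1.** *Let $\beta,\mathbf q,U$ be as in Section 1.1. There is a convex function $p:\mathbb R^J\to\mathbb R$, depending only on $\beta$ and $\mathbf q$, such that for every $A>0$,*
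$$
Z_N(\mathbf t)=\sqrt{\frac\beta2}\;e^{Np(\mathbf t)+S_N(U)}\Big(1+O\big((\log N)^{-A}\big)\Big),
$$
*uniformly for $\mathbf t$ in compact sets.*

*Remark.* If the charges have greatest common divisor $d$, apply the theorem to $\mathbf q/d$ and $\beta d^2$. The same formula then holds along multiples of $d$, with prefactor $d\sqrt{\beta/2}$.

Some cases are known. For one species and $\beta=2$, this is the strong Szegő theorem for smooth symbols. For one species and general $\beta$, the asymptotic formula follows from Dyson's integral and Johansson's theorem [7]; see [8] for a recent extension to Jordan curves.

The gas with $\mathbf q=(1,2)$ and $\beta=1$ was introduced by Forrester (see [6, §6.7]) and is Pfaffian. Shum and Sinclair [14] computed its partition function for $U=0$ as a product. For even $N$ their formula gives
$$
p(\mathbf t)=\frac12+\frac12\int_0^1\log\big(4z_1^2+4\pi^2z_2s^2\big)\,ds
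$$
with prefactor $1/\sqrt2$, in agreement with the theorem. We do not obtain a closed form for $p$ in general.

Heuristically, the prefactor is a boundary entropy in the sense of Affleck and Ludwig [1]. The joining identity that produces it resembles the idempotency of boundary states in [10]. Neither analogy is used in the proofs.

### 3.1 Populations and the Canonical Ensemble

**Theorem 3.2.** *In the same setting, suppose $J\ge2$. Then $p$ is of class $C^2$, and its Hessian $\Sigma=\Sigma(\mathbf t)$ has kernel exactly $\mathbb R\mathbf q$. Uniformly for $\mathbf t$ in compact sets and for $\mathbf M\cdot\mathbf q=N$,*
$$
P_N(\mathbf M)=\frac{|\mathbf q|}{(2\pi N)^{(J-1)/2}\sqrt{\det\Sigma}}\Big(e^{-\frac12\mathbf x\cdot\Sigma^{-1}\mathbf x}+o(1)\Big),\qquad \mathbf x=\frac{\mathbf M-N\nabla p(\mathbf t)}{\sqrt N}.
$$
*Here $|\mathbf q|$ is the Euclidean norm, and the determinant and inverse are taken on $\mathbf q^\perp$.*

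In particular, varying the fugacities produces no phase transition of first or second order, at any temperature.

**Corollary 3.3.** *Suppose $J\ge2$, and let $\mathbf M/N$ stay in a compact subset of $\{\mathbf m\in(0,\infty)^J:\mathbf m\cdot\mathbf q=1\}$. There is a unique $\mathbf t\in\mathbf q^\perp$ with $\nabla p(\mathbf t)=\mathbf M/N$, and*
$$
Z_{\mathbf M}=\sqrt{\frac\beta2}\;\frac{|\mathbf q|\,(2\pi/N)^{\mathbf e\cdot\mathbf M}}{(2\pi N)^{(J-1)/2}\sqrt{\det\Sigma}}\;e^{Np(\mathbf t)-\mathbf t\cdot\mathbf M+S_N(U)}\,\big(1+o(1)\big).
$$

For $\mathbf q=(1,2)$ and $\beta=1$, central limit theorems for the populations were proved by Rider, Sinclair and Xu [12] on the line with Gaussian weight, and by Shum and Sinclair [14] on the circle. Dal Borgo, Hovhannisyan and Rouault [5] refined them to mod-Gaussian convergence. Those proofs start from an explicit evaluation of the partition function.

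## 4. The Proof of Theorem 3.1

The plan is to split the circle carrying our gas into two, and at the same time to join two circles carrying the reference gas into one. Cutting changes the energy at every length scale. We cancel this change by letting the two gases trade their long-wavelength fluctuations. What remains is a cost localized at the cuts, which disappears on averaging over their position.

Lemma 4.1 adapts the loop equation argument of Bourgade, Mody and Pain [4]. Lemma 4.3 is a form of the change of variables used in [7, 2]. Exchanging pieces of two independent samples is familiar from Sheffield's cluster swapping [13].

### 4.1 The Loop Equation

**Lemma 4.1.** *Fix any tiling, and pin any particle at the origin, so that $h(0-)=0$. For $\lambda\ge1$, with probability at least $1-Ce^{-c\lambda^2}$,*
$$
|h(x)|\le\lambda\log^2(2+|x|)\quad\text{for all }x .
$$

*Proof.* Let $\kappa=\pi/N$ and $\operatorname{Im}\zeta=\eta>0$. Put
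$$
v(y)=\kappa\cot\kappa(y-\zeta),\qquad s=s(\zeta)=\sum c_iv(x_i),\qquad P=s^2+\pi^2 .
$$
Then $|v-i\kappa|\le1/\eta$ and $|v'|\le\operatorname{Im}v/\eta$. The addition formula for the cotangent gives
$$
\sum_iv(x_i)\,\partial_i\log\Omega=-\frac\beta2P-\frac\beta2\sum_ic_i^2v'(x_i).
$$
By rotation invariance, the left side is unchanged if $v(x_i)$ is replaced by $v(x_i)-v(0)$. The resulting vector field fixes the pinned particle, and the derivative of $s$ along it is at most $2|s|/\eta^2$ in modulus.

Integrate this field by parts against $P^{k-1}\bar P^k$. There are no boundary terms, since $\Omega$ vanishes at collisions. We obtain
$$
\mathbb E|P|^{2k}\le\frac C\eta\,\mathbb E\,|s||P|^{2k-1}+\frac{Ck}{\eta^2}\,\mathbb E\,|s|^2|P|^{2k-2}.
$$
Since $|s|^2\le|P|+\pi^2$, Hölder's inequality gives $\|P\|_{2k}\le C(\sqrt k/\eta+k/\eta^2)$. Since $\operatorname{Im}s>0$, we also have $|P|\ge\max(\pi|s-i\pi|,|s-i\pi|^2)$. Hence
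$$
\|s(\zeta)-i\pi\|_{2k}\le C\sqrt k/\eta. \tag{4.1}
$$

The harmonic extension $H$ of $h$ satisfies $|\nabla H|=|s-i\pi|/\pi$. Summing symmetrically over the periodic configuration,
$$
H(x+i)-h(x)=\frac1\pi\sum c_i\arctan\frac1{x_i-x}=\frac1\pi\operatorname{Re}s(x+i)+O\big(\operatorname{Im}s(x+i)\big).
$$
Integrate $\nabla H$ from $i$ up to height $1+|x|$, across, and down to $x+i$. By (4.1), $\|h(x)\|_{2k}\le C\sqrt k\log(2+|x|)$, which is a Gaussian tail bound. A union bound over integers $x$ finishes the proof, because $h(x)+x$ is monotone. ∎

### 4.2 Changing a Few Tiles

**Lemma 4.2.** *(a) If two tilings agree outside an interval of length $B$, their weights $W$ differ by a factor at most $C_B$. (b) For every tiling, each gap is smaller than $g$ with probability at most $Cg$.*

*Proof.* Enlarge the interval to a union $I$ of tiles whose length is a sufficiently large constant. Pin the particle preceding $I$ at 0, and let $\ell$ be the position of the particle following $I$. The particles outside $I$ create the potential $V(x)=\sum c_k\log|2\sin\kappa(x-x_k)|$, which is concave on $(0,\ell)$.

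By Lemma 4.1 and (4.1), with probability at least $1/2$ we have $1\le\ell\le C$ and $|s(i)|\le C$. On the line $\operatorname{Im}\zeta=1$ we have $|s'|\le|s|$, so $s(x+i)$ is then bounded for $0\le x\le\ell$. On the middle third of $(0,\ell)$,
$$
V'(x)=-\operatorname{Re}s(x+i)+O\big(1+\operatorname{Im}s(x+i)\big).
$$
Therefore, with probability at least $1/2$, we have $1\le\ell\le C$ and $|V'|\le C$ on the middle third.

This event involves only the outside particles. On it, $V\le V(\ell/2)+C$ throughout $(0,\ell)$, and $V\ge V(\ell/2)-C$ on the middle third. For any tiling of $I$, the integral over the inside particles is therefore comparable to $e^{\beta|I|V(\ell/2)}(2\pi/N)^{\beta|I|^2/2}$. This proves (a).

The same bounds show that any given gap exceeds some $c$ with probability at least $c$. Now $\log\Omega$ is concave in the gaps, and marginals of log-concave functions are log-concave [11]. Thus $g\mapsto\mathbb P(\text{gap}\ge g)$ is log-concave and equals 1 at 0. It is therefore at least $c^{g/c}$ for $g\le c$, which proves (b). ∎

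Every large integer is a sum of charges. By (a), there is thus a $B$ such that, for every integer $a$,
$$
\mathbb P\big(a\text{ is a tile endpoint}\ \big|\ \text{the tiles not contained in }[a-B,a+B]\big)\ge c. \tag{4.2}
$$

### 4.3 Flows

Fix $\varepsilon=1/100$. Given $1\le r\le N$, let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest cut, and put $\rho=r+\operatorname{dist}$. Constants in Sections 4.3–4.5 do not depend on $r$.

Call a smooth function $\psi$ *tame* if $|\psi^{(k)}|\le C_k\rho^{\varepsilon-0.7k}$ for all $k\ge0$. Call a function *negligible* if it has the form $g_0+g_1'$, with $|g_0|\le C\rho^{2\varepsilon-0.7}$ and $|g_1|\le C\rho^{2\varepsilon}$.

For $|a|<1$ and $0<b<1$,
$$
|g^{(k)}|\le C_k\rho^{a-bk}\ \text{ for all }k\quad\Longrightarrow\quad|(Lg)^{(k)}|\le C_k'\rho^{a-b(k+1)}\ \text{ for all }k. \tag{4.3}
$$
To see this, split the integral defining $Lg$ smoothly at $|x-y|\approx\rho(x)^b/4$. Use Taylor's theorem on the near part, and put the derivatives on the kernel in the far part.

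The *ratio* of a bijection between sets of placements is the weight of the image, times the Jacobian, divided by the original weight.

**Lemma 4.3.** *Suppose $|h|\le C\rho^\varepsilon$ and $\psi$ is tame. Move all particles by the time-one flow of the vector field $\psi$. The new height is $O(\rho^\varepsilon)$ and differs from $h-\psi$ by a negligible function. The logarithm of the ratio is*
$$
2\beta Q(h,\psi)-\beta Q(\psi)+\int\mu\psi'+O(r^{-1/4}).
$$

*Proof.* The flow moves points by $O(\rho^\varepsilon)$, so the height $h_\tau$ at time $\tau$ is $O(\rho^\varepsilon)$. The continuity equation reads
$$
\partial_\tau h_\tau=-\psi-(\psi h_\tau)'+\psi'h_\tau .
$$
Hence $h_\tau-h+\tau\psi$ is negligible.

Writing the charge distribution as $dx+dh_\tau$, we find that the $\tau$-derivative of the logarithm of the ratio is
$$
2\beta Q(h_\tau,\psi)+\sum_i\Big(1-\frac{\beta c_i^2}2\Big)\psi'(x_i(\tau))+\frac\beta2\int\!\!\int_{\mathbb R}h_\tau(x)h_\tau(y)\,\partial_x\partial_y\frac{\psi(x)-\psi(y)}{x-y}\,dy\,dx .
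$$
We estimate the three terms.

- By (4.3), replacing $h_\tau$ by $h-\tau\psi$ in the first term costs $O(\int\rho^{3\varepsilon-1.4})$.
- Each particle is within $O(\rho^\varepsilon)$ of its tile, so the sum is $\int\mu\psi'+O(\int\rho^{2\varepsilon-1.4})$.
- In the last term we may assume $\rho(y)\ge\rho(x)$, by symmetry. The kernel is $O(\rho(x)^{\varepsilon-2.1})$ for $|x-y|\le\rho(x)^{0.7}/2$, and $O(\rho(x)^{\varepsilon-0.7}|x-y|^{-2})$ otherwise. This term is again $O(\int\rho^{3\varepsilon-1.4})$.

These errors are $O(r^{-1/4})$, and integration in $\tau$ gives the formula. Omitting the Jacobian factors of pinned particles fixed by the flow costs only $O(r^{\varepsilon-0.7})$. ∎

### 4.4 Three Shears

From now until Section 4.9, $r$ lies between a large constant and $N^{1/100}$, except where we explicitly apply Lemma 4.3 with $r=N$. Fix $0<\delta\le1/100$. The notation $O(b^{-\infty})$ means $O(b^{-m})$ for every $m$.

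On an arc of length $n$, parametrized by $[0,n)$, introduce the coordinate $y=n^\delta y_0(x/n)$. Here $y_0$ is a fixed smooth function with $y_0'>0$, equal to $s^\delta$ for $s\le1/3$ and to $3-(1-s)^\delta$ for $s\ge2/3$.

Let $\omega_1$ be a smooth, even, compactly supported real function equal to 1 on $[-1,1]$, and let $\omega_2=2\omega_1/(1+\omega_1^2)$. Let $\chi$ be a fixed smooth function of $\operatorname{dist}/r$ that vanishes for $\operatorname{dist}\le r$ and equals 1 for $\operatorname{dist}\ge2r$. On each arc define
$$
T_if=\chi\,\omega_i(D_y)(\chi f),
$$
where $\omega_i(D_y)$ is the Fourier multiplier in the variable $y$. Its convolution kernel is a Schwartz function, and $dx/dy\asymp\rho^{1-\delta}$ on the support of $\chi$. Hence
$$
|f|\le\rho^a\quad\Longrightarrow\quad|(T_if)^{(k)}|\le C_k\rho^{a-(1-\delta)k}. \tag{4.4}
$$
Moreover, wherever $|x-x'|\ge c(\rho(x)+\rho(x'))$, the kernel of $T_i$ and all its derivatives are $O((\rho(x)+\rho(x'))^{-\infty})$.

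Let $\sigma=\pm1$. On pairs $F=(f,\tilde f)$ of functions on $\Gamma$, let $R$ be the result of the successive substitutions
$$
f\mapsto f+\sigma T_1\tilde f,\qquad\tilde f\mapsto\tilde f-\sigma T_2f,\qquad f\mapsto f+\sigma T_1\tilde f .
$$
Without the cutoff $\chi$, this would be the Fourier multiplier
$$
R_0=\frac1{1+\omega_1^2}\begin{pmatrix}1-\omega_1^2&2\sigma\omega_1\\-2\sigma\omega_1&1-\omega_1^2\end{pmatrix}.
$$
This matrix is a rotation at every frequency. On $[-1,1]$ it is the *swap* $(f,\tilde f)\mapsto(\sigma\tilde f,-\sigma f)$.

Put $G=R-\mathrm{id}$, $Q^-=Q_1\oplus Q_2$ and $Q^+=Q_2\oplus Q_1$. Define
$$
\mathcal E(F)=\Delta(f)-\Delta(\tilde f)+2Q^+(F,GF)+Q^+(GF). \tag{4.5}
$$
For smooth $F$ vanishing near the cuts, $\mathcal E(F)=Q^+(RF)-Q^-(F)$. Let $F^{\rm in}$ be $F$ multiplied by the indicator of $\{\operatorname{dist}\le r^2\}$.

Finally, fix a function $\varphi$ on the joined circle that equals 0 within $N/20$ of 0, equals 1 within $N/20$ of $N_1$, and satisfies $\varphi^{(k)}=O(N^{-k})$.

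**Lemma 4.4.** *Suppose $|F|\le C\rho^\varepsilon$ and $F$ vanishes linearly at the right ends of the arcs. Write $RF=(g,\tilde g)$. Then*
$$
\mathcal E(F)=\mathcal E(F^{\rm in})+O(r^{-1/4}),
$$
*and both $Q_1(\tilde g+\sigma f,\varphi)$ and $Q_1(g-\sigma\tilde f,\varphi)$ are $O(N^{-1/3})$.*

*Proof.* Polarize $\mathcal E$, and decompose $F+F^{\rm in}$ and $F-F^{\rm in}$ dyadically according to the size of $\rho$. It suffices to prove
$$
\mathcal E(F_a,F_b)=O(b^{-1/4})
$$
when $a\le b$, $b\ge r^2/2$, and $F_a,F_b$ are bounded by 1 and supported where $\rho\in[a,2a)$ and $\rho\in[b,2b)$, respectively. Indeed, the sum of $b^{2\varepsilon-1/4}\log b$ over these dyadic $b$ is $O(r^{-1/4})$.

Suppose first that $a\le b^{3/4}$. The functions $F_a,GF_a$ have $L^1$ norm $O(a)$, and $F_b,GF_b$ have $L^1$ norm $O(b)$. Up to errors that are $O(b^{-\infty})$ with all derivatives, the first two are supported at distance at least $cb$ from the last two, in both geometries. Every term of (4.5) is then $O(ab/b^2)=O(b^{-1/4})$.

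Now suppose $a>b^{3/4}$. By bounded approximation we may take $F_a,F_b$ smooth. Both are supported far from $\{\chi\ne1\}$. Up to $O(b^{-\infty})$, we may therefore replace $R$ by $R_0$ and work in the region $b^{3/4}/2\le\rho\le4b$. There the logarithmic formula for $Q$ gives
$$
Q_i(f,g)=Q_0(f,g)+\iint k_i(y,y')f(y)g(y')\,dy\,dy' .
$$
Here $Q_0$ is the sum over the arcs of $-\frac12\iint\log|y-y'|\,df\,dg$, and $k_i$ is $-\frac12\partial_y\partial_{y'}$ applied to the difference of the logarithmic kernels. That difference is smooth across the diagonal and varies on the scale $\rho$ in each original variable. Each $y$-derivative thus gains a factor $\rho^{-\delta}$. After a smooth cutoff, the derivatives of $k_i$ of order $m$ are $O(b^{C-3\delta m/4})$, with $C$ independent of $m$.

The rotation $R_0$ preserves $Q_0\oplus Q_0$ exactly. The symbol of $R_0$ minus the swap vanishes on $[-1,1]$. For each $m\ge2$, this difference is therefore $\partial_y^m$ composed with convolution by an integrable function. Integrating by parts, we may replace $R_0$ by the swap in the terms containing $k_i$, with error $O(b^{-\infty})$. The swap carries $k_2\oplus k_1$ to $k_1\oplus k_2$. Hence $\mathcal E(F_a,F_b)=O(b^{-\infty})$.

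For the last assertion, use $(L\varphi)^{(k)}=O(N^{-1-k})$. The pieces with $a\le\sqrt N$ contribute $O(N^{\varepsilon-1/2})$. On the other pieces, the same integration by parts replaces $R$ by the swap, for which both expressions vanish. ∎

### 4.5 The Exchange

Consider a tiling of the joined circle with endpoints at 0 and $N_1$. Pin the particle of the tile starting at 0, and let $N_1-u$ be the position of the particle of the tile starting at $N_1$. If $|u|<N/20$, the flow of $u\varphi$ turns the placement into an arc placement. We use $u$ and this arc placement, with height $h$, as coordinates.

When $u$ and $h$ are $O(N^\varepsilon)$, Lemma 4.3 with $r=N$ shows that the weight in these coordinates is
$$
\Omega_1\exp\Big(-2\beta uQ_1(h,\varphi)-\beta u^2Q_1(\varphi)-u\int\mu\varphi'+O(N^{-1/4})\Big). \tag{4.6}
$$

Let $\mathcal S_1$ be the space of states in which our gas lies on the joined circle and the reference gas on the two split circles. Let $\mathcal S_2$ be the space with these roles reversed. With the product weights, their total masses are
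$$
Z_NY_{N_1}Y_{N_2}\qquad\text{and}\qquad Z_{N_1}Z_{N_2}Y_N .
$$
A state is *admissible* if all cuts are tile endpoints and $|u|<N/20$. It then consists of $u$ and two arc placements, with heights $h$ for our gas and $\tilde h$ for the reference gas.

The *exchange with sign $\sigma$* consists of the following steps, each using the current heights.

1. Flow our gas along $-\sigma T_1\tilde h$.
2. Flow the reference gas along $\sigma T_2h$.
3. Flow our gas along $-\sigma T_1\tilde h$.
4. Split the gas that was joined. Join the other one with parameter $u'=-\sigma u$ if we started in $\mathcal S_1$, and $u'=\sigma u$ if we started in $\mathcal S_2$.

The fields vanish near the cuts, and the field moving one gas depends only on the other gas. The exchange is therefore a bijection between the admissible parts of $\mathcal S_1$ and $\mathcal S_2$, and its inverse is the exchange with sign $-\sigma$. By Fubini's theorem its Jacobian is the product of the Jacobians of the flows. It preserves the populations. Write $\mathcal J$ for its ratio.

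Let $\psi$ be the total field applied to our gas. This is the sum of the fields in steps 1 and 3, together with $u\varphi$ if our gas is being split, or $-u'\varphi$ if it is being joined.

**Lemma 4.5.** *Suppose $|u|\le CN^\varepsilon$ and $F=(h,\tilde h)$ is $O(\rho^\varepsilon)$. Then the new heights are $O(\rho^\varepsilon)$, we have $\psi^{(k)}=O(\rho^{\varepsilon-(1-\delta)k})$, and*
$$
\log\mathcal J=-\beta\mathcal E(F^{\rm in})+\int\mu\psi'+O(r^{-1/4}).
$$
*When starting from $\mathcal S_2$, the two geometries are interchanged in the definition of $\mathcal E$.*

*Proof.* The bounds follow from (4.4) and Lemma 4.3. To compute the ratio, first remove $u$ using (4.6). Then change geometries using (2.4), apply Lemma 4.3 to the three flows, and insert $u'$ using (4.6).

By (4.4) and one integration by parts, $T_i$ maps a negligible function to a function whose $k$th derivative is $O(\rho^{2\varepsilon-0.7-0.7k})$. By (4.3), we may therefore replace the actual heights and fields by those of the linear map $R$, at a cost $O(\int\rho^{3\varepsilon-1.4})$. The quadratic terms not involving $u$ then sum to $-\beta\mathcal E(F)$, and Lemma 4.4 replaces $F$ by $F^{\rm in}$.

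The terms in $u^2$ cancel. The remaining terms involving $Q_1(\cdot,\varphi)$ cancel up to $O(N^{\varepsilon-1/3})$, by Lemma 4.4 and the choice of $u'$. Finally, $\mu$ is constant for the reference gas, so only our gas contributes a term $\int\mu\psi'$. ∎

### 4.6 The Partition Function up to a Bounded Factor

Let $w$ have endpoints at 0 and $N_1$, and let $w_1,w_2$ be the tilings obtained by splitting it. For the arc $I_i=[a_i,b_i)$ put
$$
S_i(\tau)=\tau\int_0^{N/5}e^{-\tau x}\mu(a_i+x)\,dx,\qquad E_i(\tau)=\tau\int_0^{N/5}e^{-\tau x}\mu(b_i-x)\,dx .
$$

**Proposition 4.6.** *With $\gamma=1/(\beta\pi^2)$, uniformly in $w$,*
$$
\log\frac{W(w)}{W(w_1)W(w_2)}=\gamma\int_{1/N}^1(S_1-S_2)(E_1-E_2)\,\frac{d\tau}\tau+O(1).
$$

*Proof.* Take $\delta=1/100$ and $\sigma=1$, and let $r$ be a fixed large constant.

Partition each arc into intervals of length comparable to $\rho^{0.7}$. On each interval replace $\mu$ by a smooth bump with the same integral, supported in the middle half. This gives a function $\nu$ that vanishes near the cuts and satisfies $\nu^{(k)}=O(\rho^{-0.7k})$. The primitive of $\mu-\nu$ is $O(\rho^{0.7})$ and vanishes at the cuts.

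In geometry $i$, solve $2\beta Lm_i=\nu'$. Thus $m_i$ is a multiple of the periodic Hilbert transform of $\nu$, and
$$
2\beta Q_i(g,m_i)=\int g\nu',\qquad\beta Q_i(m_i)=\gamma Q_i(\nu). \tag{4.7}
$$
By (4.3), $m_i^{(k)}=O(\rho^{-0.7k})$ for $k\ge1$. Since $\nu$ and $\nu'$ are bounded, we also have $|m_i(x)-m_i(x')|\le C\log(2+|x-x'|)$ along each circle.

Normalize $m_2$ to vanish at the cuts, and $m_1$ to vanish at 0. Put $u_1=m_1(N_1)$. Then $m_2$ and $m_1-u_1\varphi$ are tame and vanish at the cuts. On each arc, $m_1-m_2$ is, up to a constant, the Hilbert transform of a bounded function vanishing on a neighborhood of that arc. Hence $(m_1-m_2)''=O(\rho^{-2})$.

Starting in $\mathcal S_1$ with the tiling $w$, apply three operations:

- Flow our arc placement along $m_1-u_1\varphi$, and replace $u$ by $u-u_1$.
- Perform the exchange.
- Flow our gas along $-m_2$.

Call a state *regular* if it satisfies the hypotheses of Lemma 4.5 and the four gaps preceding the cuts are at least $c$. By Lemmas 4.1 and 4.2, for suitable constants the regular states carry at least half of the mass on each side, given the tilings. Each operation and its inverse preserves regularity, with different constants. On regular states $\mathcal E(F^{\rm in})=O(1)$.

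Let $V$ be the value of $h+u\varphi$ just before the exchange, and let $V^*$ be the height of our gas just after it. By Lemmas 4.3 and 4.5, together with (4.6) and (4.7), the logarithm of the total ratio is
$$
\int(V-V^*)\nu'+\gamma Q_1(\nu)-\gamma Q_2(\nu)+\int\mu\,(\psi+m_1-m_2)'+O(1).
$$
The function $V-V^*-\psi$ is negligible, so its integral against $\nu'$ is bounded. Using (4.7) again, the expression becomes
$$
\gamma\Delta(\nu)+\int(\mu-\nu)(\psi+m_1-m_2)'+O(1).
$$
Integration by parts bounds the last integral by $C\int\rho^{0.7+\varepsilon-2+2\delta}=O(1)$. Apply this to the regular states on each side. Since $Y_N\asymp Y_{N_1}Y_{N_2}$, we conclude that
$$
W(w_1)W(w_2)\asymp e^{\gamma\Delta(\nu)}W(w).
$$

It remains to evaluate $\Delta(\nu)$. Put $d^+(x)=\nu(a_1+x)-\nu(a_2+x)$ and $d^-(x)=\nu(b_1-x)-\nu(b_2-x)$. By (2.3),
$$
\Delta(\nu)=-\int_0^{N/5}\!\!\int_0^{N/5}\frac{d^+(x)d^-(y)}{(x+y)^2}\,dx\,dy+O(1).
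$$
Insert $(x+y)^{-2}=\int_0^\infty\tau e^{-\tau(x+y)}d\tau$. The ranges $\tau<1/N$ and $\tau>1$ contribute $O(1)$. In the remaining range, replacing $\nu$ by $\mu$ changes each exponential average by $O(\tau^{0.3})$. This gives the stated formula. ∎

For a tiling of any of the three circles, define
$$
\mathcal B(a)=\int_{1/N}^1\Big(\tau\int_0^{N/5}e^{-\tau x}\big(\mu(a+x)-\mu(a-x)\big)dx\Big)^2\frac{d\tau}\tau .
$$
The average of $\mathcal B(a)$ over integers $a$ is bounded, for every tiling. Indeed, extending the inner integral to infinity and averaging over real $a$ changes the average by $O(1)$. Parseval's identity then applies, because
$$
\int_0^\infty\Big(\frac{2\tau\xi}{\tau^2+\xi^2}\Big)^2\frac{d\tau}\tau=2\qquad(\xi\ne0).
$$

The inequalities $-\frac14(x-y)^2\le xy\le\frac14(x+y)^2$ show that the integral in Proposition 4.6 lies between
$$
-\tfrac12\big(\mathcal B_{w_1}(0)+\mathcal B_{w_2}(0)\big)\qquad\text{and}\qquad\tfrac12\big(\mathcal B_w(0)+\mathcal B_w(N_1)\big).
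$$
A fixed positive fraction of the rotations of any tiling have an endpoint at 0 and satisfy $\mathcal B(0)\le C$. The lower bound therefore gives $Z_N\ge cZ_{N_1}Z_{N_2}$, coefficient by coefficient in the fugacities. By (4.2) and Markov's inequality, the upper bound gives $Z_N\le CZ_{N_1}Z_{N_2}$. Consequently
$$
P_N\ge c\,P_{N_1}*P_{N_2}. \tag{4.8}
$$

Repeated splitting gives $|\log Z_{mN}-m\log Z_N|\le Cm$. Interchanging $m$ and $N$ shows that $N^{-1}\log Z_N$ is a Cauchy sequence. Its limit $p$ is convex, and
$$
Z_N(\mathbf t)\asymp e^{Np(\mathbf t)}. \tag{4.9}
$$

We also need a crude bound for arcs of arbitrary lengths:
$$
\log W(w)=\log W(w_1)+\log W(w_2)+O(\Lambda^2). \tag{4.10}
$$
If both arcs have length at least $N/5$, Proposition 4.6 gives the error $O(\Lambda)$. If $w_1$ is shorter, split the same final block of length $N/2+O(1)$ off both $w$ and $w_2$. This costs $O(\Lambda)$ and halves $N$. After $O(\Lambda)$ repetitions, the lengths are comparable or bounded.

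### 4.7 Typical Tilings Are Even

**Lemma 4.7.** *There are $\alpha\in(0,1)$ and $\mu_0=\mu_0(\mathbf t)$ such that, with probability at least $1-e^{-\Lambda^5/2}$,*
$$
\Big|\int_I(\mu-\mu_0)\Big|\le C\Lambda^5(1+|I|)^{1-\alpha}\quad\text{for all arcs }I .
$$

We call such a tiling *even*. The proof is a quantitative form of the Landau–Peierls argument that a domain wall can be put in too many places. Compare [3] for spin systems with long-range repulsion.

*Proof.* Let $g(s)=p(\mathbf t+s\mathbf e)$, so that $g''$ is a positive measure. We claim that there is $K>1$ such that
$$
g''[-s,s]\le(1-1/K)\,g''[-Ks,Ks]\qquad(0<s\le1/K). \tag{4.11}
$$

If not, choose counterexamples $(\mathbf t,s)$ with $K\to\infty$. Put $\lambda=s\sqrt K$ and $N=\lfloor1/(\lambda g''[-s,s])\rfloor$. Then $\lambda\to0$ and $N\to\infty$. Let $m$ be the mean of the left derivative of $g$ at $-s$ and its right derivative at $s$. The failure of (4.11) implies
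$$
N\big(g(\lambda x)-g(0)-m\lambda x\big)\longrightarrow|x|/2\qquad(x\in\mathbb R).
$$

Consider $\lambda(\mathbf e\cdot\mathbf M-mn)$ under $P_n$, where $n/N\to a\in(0,1]$. By (4.9) these variables are tight. Every limit law has moment generating function between $ce^{a|x|/2}$ and $Ce^{a|x|/2}$ for all $x$. Such a law is supported in $[-a/2,a/2]$ and has atoms of mass at least $c$ at both endpoints.

Fix a limit law for $n=N$. By (4.8), it has an atom of mass at least $c'$ at $a-\frac12$ for every $a\in[\frac13,\frac23]$. This is impossible, and the claim follows.

Iterating (4.11) gives $g''[-s,s]\le Cs^{\alpha_0}$ for some $\alpha_0>0$. Hence $g(s)\le g(0)+\mu_0s+C|s|^{1+\alpha_0}$ for $|s|\le1$, where $\mu_0=g'(0)$.

Let $I$ be an arc with integer endpoints and length $\ell$. By (4.9) and (4.10),
$$
\mathbb E\Big[e^{s\int_I(\mu-\mu_0)};\ I\text{ is a union of tiles}\Big]\le\exp\big(C\Lambda^2+C\ell|s|^{1+\alpha_0}\big).
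$$
Take $1-\alpha=1/(1+\alpha_0)$ and $s=\pm\ell^{\alpha-1}$. Markov's inequality and a union bound prove the lemma for unions of tiles. Any other arc differs from such a union by a bounded length. ∎

### 4.8 Averaging over the Cut

**Proposition 4.8.** *Let $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. For every $A>0$,*
$$
Z_N=\sqrt{2/\beta}\;Z_{N_1}Z_{N_2}\big(1+O(\Lambda^{-A})\big), \tag{4.12}
$$
$$
P_N(\mathbf M)=\big(1+O(\Lambda^{-A})\big)(P_{N_1}*P_{N_2})(\mathbf M)+O(e^{-\Lambda^4}). \tag{4.13}
$$

*Proof.* Take $r=\Lambda^K$ and $\delta=1/(10K)$. Choose $K\ge300$ so large that $\delta\le\alpha/4$ and
$$
\eta:=\Lambda^8r^{-\alpha/2}+r^{-1/4}=O(\Lambda^{-A}).
$$

For each integer $0\le a\le N/10$, we may cut the large circle at $a$ and $a+N_1$, and each small circle at $a$. Let $\mathcal J_{a,\sigma}$ be the ratio of the resulting exchange. As in the Metropolis rule, put $\Psi_{a,\sigma}=\min(1,\mathcal J_{a,\sigma})$ if the cut $a$ is admissible, and $\Psi_{a,\sigma}=0$ otherwise. Let $\Psi=\sum_{a,\sigma}\Psi_{a,\sigma}$. We will show that $\Psi$ is almost unchanged by an exchange.

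*The ratio is local.* Suppose the tilings are even and all heights have oscillation $O(\Lambda^3)$. Since $\Lambda^3\le r^\varepsilon$, Lemma 4.5 applies at every admissible cut. By (4.4) the fields satisfy $\psi^{(k)}=O(\Lambda^3\rho^{-(1-\delta)k})$. In particular, the image state has the same two properties, with larger constants.

Since $\int\psi'=0$, we may replace $\mu$ by $\mu-\mu_0$ in $\int\mu\psi'$. Integrating by parts on each half of each arc then gives $\int\mu\psi'=O(\Lambda^8r^{2\delta-\alpha})=O(\eta)$.

A *window* is the restriction of a height to within $r^2$ of a cut particle, normalized to vanish just to the left of that particle. Each gas has a first and a second window. On the large circle these are at $a$ and $a+N_1$. Otherwise they lie on the first and second small circles.

Replacing the circle around each window by a line changes $\mathcal E(F^{\rm in})$ by $O(r^C/N)$. The result is a function $\Phi_\sigma$ of the four windows, described as follows. The shears couple the right half of window $i$ of one gas with the right half of window $i$ of the other. They couple its left half with the left half of window $3-i$. The left halves of the two windows of each gas are then interchanged, and $\Phi_\sigma$ is the change in the sum of the four Dirichlet forms.

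This description is the same in $\mathcal S_1$ and $\mathcal S_2$. It is also unchanged if the windows of both gases are renumbered simultaneously. In either space we thus have
$$
\log\mathcal J_{a,\sigma}=-\beta\Phi_\sigma(\text{windows at }a)+O(\eta). \tag{4.14}
$$

*Distant cuts are unaffected.* Perform an exchange at $a$, and let $|a'-a|\ge\sqrt N$. The admissibility of $a'$ is preserved. The windows at $a'$ keep their numbering if $a'>a$, and are renumbered in both gases if $a'<a$.

Near these windows all the fields have derivative $O(N^{-1/3})$. Distances to the cut particles are therefore multiplied by $1+O(N^{-1/3})$. The change $g$ of each window satisfies $\int|g(x)|\,dx/|x|=O(r^CN^{-1/3})$. By (2.3) and (4.5), $\Phi_\sigma$ changes by $O(r^CN^{-1/3})$.

By (4.14), each $\Psi_{a',\sigma'}$ is multiplied by $1+O(\eta)$. If the exchange sends the state $X$ to $X'$, it follows that
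$$
\Psi(X')\le(1+C\eta)\Psi(X)+C\sqrt N. \tag{4.15}
$$

*The sum is large.* Call a cut *quiet* if its four windows are bounded by $r^\delta$ and the four gaps preceding the cut particles are at least $1/r$. At a quiet cut, (2.3), (4.3) and (4.4) give
$$
|\mathcal E(F^{\rm in})|\le Cr^{2\delta}\Big(\log r+\int_r^{Cr^2}x^{\delta-1}dx\Big)\le Cr^{4\delta}=C\Lambda^{0.4}.
$$

Call a state *good* if the following hold.

1. Its tilings are even, and for at least $cN$ values of $a$ all cuts are tile endpoints.
2. Its heights have oscillation at most $C\Lambda^3$, and at least half of these values of $a$ are quiet.

By Lemma 4.7 and (4.2), applied at well separated values of $a$, condition 1 fails with probability at most $e^{-\Lambda^4}$. Given any tilings satisfying it, condition 2 fails with probability $O(1/r)$, by Lemmas 4.1 and 4.2(b) and Markov's inequality.

A good state $X$ has $\Psi(X)\ge cNe^{-C\Lambda^{0.4}}\ge N^{3/4}$. For such a state, (4.15) becomes $\Psi(X')\le(1+C\eta)\Psi(X)$.

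*Counting.* Write $dX$ for the weighted measure on either space. The exchange $(a,\sigma)$ carries $\Psi_{a,\sigma}(X)\,dX$ exactly to $\Psi_{a,-\sigma}(X')\,dX'$. Fix any set of population vectors. Let $\mathcal G$ be the good states of $\mathcal S_1$ with population in this set, and let $\mathcal A$ be all the states of $\mathcal S_2$ with population in this set. Then
$$
\int_{\mathcal G}dX=\sum_{a,\sigma}\int_{\mathcal G}\frac{\Psi_{a,\sigma}(X)}{\Psi(X)}\,dX\le(1+C\eta)\sum_{a,\sigma}\int_{\mathcal A}\frac{\Psi_{a,-\sigma}(X')}{\Psi(X')}\,dX'\le(1+C\eta)\int_{\mathcal A}dX',
$$
with the convention $0/0=0$. The same inequality holds with the two spaces interchanged.

Taking all population vectors gives $Z_NY_{N_1}Y_{N_2}=(1+O(\eta))Z_{N_1}Z_{N_2}Y_N$. By (2.1), this is (4.12). Taking a single population vector gives (4.13). ∎

By (4.9), the sequence $\zeta_N=\log Z_N-Np-\frac12\log(\beta/2)$ is bounded. By (4.12), $\zeta_N=\frac12\zeta_{2N}+O(\Lambda^{-A})$. Iterating gives $\zeta_N=O(\Lambda^{-A})$, which is Theorem 3.1 for $U=0$.

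### 4.9 When $U$ Is Not Zero

The mean of $U$ contributes the factor $e^{-\beta N\hat U_0}$, so assume $\hat U_0=0$. Put $f(x)=U(2\pi x/N)$, and let $\psi$ be the solution of $2L\psi=f'$ with mean zero. It is a fixed smooth function of $x/N$, and $Q(\psi)=2\sum_{k\ge1}k|\hat U_k|^2$. The external field multiplies $\Omega$ by
$$
e^{-\beta\int f\,dh}=e^{2\beta Q(h,\psi)}.
$$

Fix a tiling, and integrate over its placements and their rotations. By Lemma 4.1, the oscillation of $h$ exceeds $\lambda$ with probability at most $Ce^{-c\lambda^2/\Lambda^4}$. The field factor is at most $e^{C\operatorname{osc}h}$. Configurations with $\operatorname{osc}h>N^\varepsilon/2$ therefore contribute $O(N^{-\infty})W(w)$, with or without the field.

On the configurations with $\operatorname{osc}h\le N^\varepsilon$, change variables by the flow of $-\psi$. Apply Lemma 4.3 with $r=N$, rotating the tiling into line with the particles. Including the field at the image, the logarithm of the ratio is
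$$
-2\beta Q(h,\psi)-\beta Q(\psi)-\int\mu\psi'+2\beta Q(h+\psi,\psi)+O(N^{-1/4})=\beta Q(\psi)-\int\mu\psi'+O(N^{-1/4}).
$$
The integral is always bounded, and it is $O(\Lambda^5N^{-\alpha})$ for even tilings.

The field thus multiplies the weight of each even tiling by $e^{S_N(U)}(1+O(N^{-c}))$, and the weight of every other tiling by $O(e^{S_N(U)})$. By Lemma 4.7, this completes the proof of Theorem 3.1. It also reduces Theorem 3.2 to the case $U=0$. ∎

## 5. The Proofs of Theorem 3.2 and Corollary 3.3

Take $U=0$, and write $\eta_N=(\log N)^{-A}$ with $A$ large. The supports of our distributions have polynomial size, so the additive error in (4.13) is harmless when computing moments.

### 5.1 Moments

Let $\mathbf m_N$ and $C_N$ be the mean and covariance matrix of $P_N$. A variance is the minimum of $\mathbb E(X-c)^2$ over $c$. Hence (4.13) gives, in the sense of quadratic forms,
$$
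C_N=(1+O(\eta_N))(C_{N_1}+C_{N_2})+O(N^{-10}). \tag{5.1}
$$
The errors are summable over dyadic scales, so $C_N/N$ is bounded, and $C_{2N}/2N=C_N/N+O(\eta_N)$.

Now $C_N/N$ is the Hessian of $N^{-1}\log Z_N$. Along the sequence $2^kN$, these functions converge to $p$ and their Hessians converge locally uniformly. Therefore $p$ is of class $C^2$, and $C_N/N=\Sigma+O(\Lambda^{1-A})$.

Similarly, (4.13) gives $\mathbf m_N=\mathbf m_{N_1}+\mathbf m_{N_2}+O(\eta_N\sqrt N)$, and hence
$$
\mathbf m_N=N\nabla p+O(\eta_N\sqrt N).
$$
For $a_N=\|\mathbf M-\mathbf m_N\|_4$ it gives
$$
a_N\le(1+C\eta_N)\big(a_{N_1}^4+a_{N_2}^4+CN^2\big)^{1/4}+C\eta_N\sqrt N .
$$
By induction, $a_N=O(\sqrt N)$.

Let $\mathbf v$ belong to a fixed basis of the lattice $\mathbb L=\mathbb Z^J\cap\mathbf q^\perp$. Write $\mathbf v=\mathbf v^+-\mathbf v^-$ with $\mathbf v^\pm$ nonnegative. By Lemma 4.2(a), with probability at least $c$ the tiling contains a prescribed block with population $\mathbf v^-$ starting at the origin. Replacing it by a block with population $\mathbf v^+$ is injective and changes the weight by a bounded factor. Thus
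$$
\sum_{\mathbf M}\min\big(P_N(\mathbf M),P_N(\mathbf M+\mathbf v)\big)\ge c. \tag{5.2}
$$
It follows that $C_N\ge c$ on $\mathbf q^\perp$ for all large $N$, and (5.1) improves this to $C_N\ge cN$. Since $\mathbf q\cdot\mathbf M=N$, the kernel of $\Sigma$ is exactly $\mathbb R\mathbf q$.

### 5.2 Fourier Inversion

Let $\phi_n$ be the characteristic function of $P_n$. Its modulus is a function on the torus dual to $\mathbb L$, and we write $|\xi|$ for the distance to the origin there. We claim that, for large $n$,
$$
|\phi_n(\xi)|\le1-c\min(1,n|\xi|^2). \tag{5.3}
$$

The moment bounds prove this for $n|\xi|^2\le c_0$, with $c_0$ small. For any fixed $\xi_0>0$, (5.2) proves it for $|\xi|\ge\xi_0$.

In the remaining range, halve $n$ repeatedly until the sizes $n'$ satisfy $c_0/3\le n'|\xi|^2\le c_0$. At these sizes $|\phi_{n'}(\xi)|\le1-c_1$, with $c_1$ independent of $\xi_0$. By (4.13),
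$$
|\phi_n|\le|\phi_{\lfloor n/2\rfloor}|\,|\phi_{\lceil n/2\rceil}|+C\eta_n .
$$
If $\xi_0$ is small enough, all the sizes involved are so large that $(1-c_1)^2+C\eta_{n'}\le1-c_1$. The bound $1-c_1$ therefore propagates back to $n$, proving (5.3).

Now apply (4.13) repeatedly, until $N$ is divided into $k\asymp\Lambda^2$ parts $n_i=N/k+O(1)$. This gives
$$
P_N=(1+o(1))\,P_{n_1}*\cdots*P_{n_k}+O(e^{-\Lambda^3}).
$$
The convolution has mean $N\nabla p+o(\sqrt N)$ and covariance $N(\Sigma+o(1))$. It satisfies Lyapunov's condition, because $a_n=O(\sqrt n)$ and $k\to\infty$. By (5.3), its characteristic function is bounded in modulus by $e^{-cN|\xi|^2}+e^{-c\Lambda^2}$.

The lattice $\mathbb L$ has covolume $|\mathbf q|$ in $\mathbf q^\perp$. Fourier inversion and dominated convergence now give Theorem 3.2. ∎

### 5.3 The Canonical Ensemble

Keeping only the $j$th species in (1.1) and using Dyson's integral shows that $p(\mathbf t)\ge t_j/q_j-C$, with $C$ independent of $\mathbf t$.

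Let $\mathbf m$ have positive entries and $\mathbf m\cdot\mathbf q=1$. Then $\mathbf m\cdot\mathbf t-p(\mathbf t)\to-\infty$ as $\mathbf t\to\infty$ in $\mathbf q^\perp$, locally uniformly in $\mathbf m$. By strict concavity this function has a unique maximizer on $\mathbf q^\perp$, which stays bounded when $\mathbf m$ ranges over a compact set. Since $\mathbf q\cdot\nabla p=1$, the maximizer satisfies $\nabla p(\mathbf t)=\mathbf m$.

Take $\mathbf m=\mathbf M/N$. Multiplying the formulas of Theorems 3.1 and 3.2 gives Corollary 3.3. ∎
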